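# Distributed Online Aggregative Optimization with Moving Constraints: The Optimal Regret–Violation Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online aggregative optimization over a network in which costs, aggregation rules and local feasible sets change over time. For smooth strongly convex problems, Carnevale, Camisa and Notarstefano stated a dynamic regret bound that is quadratic in the variations of the problem. We show that, with active constraints, this bound fails for their algorithm and for every other one. We then propose Compensated Aggregative Tracking, which attains a quadratic bound for arbitrary moving convex sets. The bound involves only the variations of the minimizer and of the gradient at the minimizer. The constraint violation is at most the total inward plus outward motion of the sets, whatever the network and the condition number. Lower bounds on every connected graph show that this violation level is optimal, constant included. They also determine the minimax regret for every violation budget: the leading term exactly, and the quadratic term up to a factor depending only on the condition number and one round of set motion.

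## I. Introduction

In many cooperative tasks, the cost of an agent depends on its own decision and on a team-wide quantity, such as the barycenter of a group of robots. Li, Xie and Hong [1] formalized this as *aggregative optimization*. In its online version, the data of each round are revealed after the decisions have been taken. Performance is then measured by the dynamic regret and, if the feasible sets move, by the constraint violation.

For a fixed feasible set and smooth strongly convex costs, a regret linear in the path length of the minimizers is proved in [4]. The squared path length is introduced in [5], see also [6]. Those bounds contain the sum of the squared gradients at the minimizers, which grows linearly in time if a constraint stays active with a multiplier bounded away from zero. Gradient variations are used in [7] and, for consensus optimization, in [8]. Regret is traded against violation in [9]. For changing constraints, path-length bounds are given in [10], zero violation is obtained in [11] from a known bound on the speed of change, and static regret over nested sets is studied in [12].

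Online aggregative problems were first treated in [2], with a regret bound containing a term of order $\sqrt T$. The closest work is [3], where the sets and the aggregation rules also vary. For the Projected Aggregative Tracking (PAT) algorithm, Theorem 1 of [3] asserts a regret bound of the form
$$
R_T\le C\Big(1+\sum_{t<T}(\zeta_t^2+\eta_t^2+\omega_t^2)\Big),\tag{1}
$$
with $C$ independent of $T$. Here $\zeta_t$ is the displacement of the minimizer, while $\eta_t$ and $\omega_t$ are sup-norm variations of the local gradients with respect to the aggregate and of the aggregation rules. The theorem also bounds the violation by a quantity of order $\delta^{-1}\sum_t\gamma_t$. Here $\gamma_t$ is the Hausdorff distance between consecutive sets, and $\delta$ must be small enough for the given network and costs. The proof bounds the cost gap by a multiple of the squared distance from the minimizer. This drops a first-order term, which need not vanish when constraints are active.

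We make three contributions.

1. Where the gradient vanishes at the minimizers, as the argument of [3] requires, we remove $\eta_t$ and $\omega_t$ from (1) and $\delta^{-1}$ from the violation bound.
2. With active constraints, we show that (1) is unattainable. We prove a quadratic bound in which one quantity, the variation of the gradient at the minimizer, replaces $\eta_t$ and $\omega_t$. To our knowledge, it is the first valid bound of this type for moving active constraints, even for a single agent.
3. We characterize the minimax regret as a function of the violation budget, including its dependence on the diameter of the graph.

The new mechanism is local. When a feasible set opens up, the agent measures the room it failed to use, and steps outward by that amount in the next round.

Several tools are borrowed. The tracking estimate combines the contraction argument of [4] with the interleaving of [13]. Spanning-tree aggregation and distance-based lower bounds are used in [14]. Encoding a solution and its multiplier in one point is the idea of Robinson's normal map [15]. Cancelling an error one step later and summing by parts is the principle of sigma-delta modulation [16].

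Section II presents the problem and the algorithm, Section III the upper and lower bounds, and Section IV three examples. Proofs are in the Appendix.

*Notation:* Norms are Euclidean. $P_X$ is the projection onto a closed convex set $X$, and $\mathrm{dist}(\cdot,X)$ is the distance from it. We write $[a]^+=\max\{a,0\}$, componentwise for vectors, and set $0\cdot\infty=0$. A symbol without agent index is the stack of the local quantities.

## II. Problem Formulation and Algorithm Description

At each time $t\ge0$, a network of $N\ge2$ agents faces the problem
$$
\min_{x\in X_t}F_t(x):=\sum_{i=1}^Nf_{i,t}(x_i,\sigma_t(x)),\qquad \sigma_t(x):=\frac1N\sum_{i=1}^N\phi_{i,t}(x_i),
$$
where $x_i\in\mathbb R^{n_i}$, $\phi_{i,t}:\mathbb R^{n_i}\to\mathbb R^d$ and $X_t=X_{1,t}\times\dots\times X_{N,t}$. Agent $i$ initially knows $X_{i,0}$. In round $t\ge1$ it chooses $x_{i,t}$, then learns $f_{i,t},\phi_{i,t},X_{i,t}$, and then exchanges one message with each neighbor. With $x_t^\star$ the minimizer, the regret and the violation are, as in [3],
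$$
R_T:=\sum_{t=1}^T\big(F_t(x_t)-F_t(x_t^\star)\big),\qquad V_T:=\sum_{t=1}^T\mathrm{dist}(x_t,X_t).
$$

Let $\Delta$ be the diameter of the graph. The agents fix a breadth-first spanning tree, of depth $h\le\Delta$, and set $\tau:=4h$. They use the tree to compute estimates $p_t$ of $x_t^\star$ and $m_t$ of $\nabla F_t(x_t^\star)$, which arrive with delay $\tau$. Below, $L$ is a smoothness constant of $F_t$.

**Algorithm 1: Compensated Aggregative Tracking (agent $i$)**

*Parameters:* $\alpha\in(0,1/L]$ and $\theta\in[0,1]$.

*Initialization:* choose any $p_{i,0},m_{i,0}$. Set $p_{i,s}=p_{i,0}$ and $m_{i,s}=m_{i,0}$ for $s<0$, and $c_{i,0}=0$.

*For $t=1,2,\dots$:*

1. Compute the following quantities and play $x_{i,t}$:
$$
z_{i,t}=p_{i,t-\tau}-\alpha m_{i,t-\tau},\qquad u_{i,t}=P_{X_{i,t-1}}[z_{i,t}],\qquad x_{i,t}=u_{i,t}+\theta c_{i,t-1}.
$$
2. After observing $X_{i,t}$, set $c_{i,t}=0$ if $z_{i,t}=u_{i,t}$, and otherwise
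$$
c_{i,t}=\big[\mathrm{dist}(z_{i,t},X_{i,t-1})-\mathrm{dist}(z_{i,t},X_{i,t})\big]^+\frac{z_{i,t}-u_{i,t}}{\|z_{i,t}-u_{i,t}\|}.
$$
3. Start the computation, completed at the end of round $t+\tau-1$, of
$$
m_{i,t}=\nabla_{x_i}F_t(p_{t-\tau}),\qquad p_{i,t}=P_{X_{i,t}}[p_{i,t-\tau}-m_{i,t}/L].
$$

The compensation $c_{i,t}$ needs no communication, so it acts after one round rather than $\tau$. Each agent stores its data of the last $\tau$ rounds.

## III. Convergence Analysis

### A. Variation Measures and Assumptions

Let $g_t:=\nabla F_t(x_t^\star)$. This vector plays the role of the Lagrange multiplier and is zero if no constraint is active. Define
$$
\zeta_t:=\|x_{t+1}^\star-x_t^\star\|,\qquad \nu_t:=\|g_{t+1}-g_t\|,
$$
$$
\gamma_t^-:=\sup_{x\in X_t}\mathrm{dist}(x,X_{t+1}),\qquad \gamma_t^+:=\sup_{x\in X_{t+1}}\mathrm{dist}(x,X_t).
$$
Thus $\gamma_t^-$ measures inward motion, $\gamma_t^+$ measures outward motion, and the quantity $\gamma_t$ of [3] equals $\max\{\gamma_t^-,\gamma_t^+\}$. The totals are
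$$
S_T:=\sum_{t=0}^{T-1}\zeta_t^2,\qquad W_T:=\sum_{t=0}^{T-1}\nu_t^2,\qquad \Gamma_T^\pm:=\sum_{t=0}^{T-1}\gamma_t^\pm .
$$

**Assumption 1 (Graph).** The graph is undirected and connected.

**Assumption 2 (Convexity).** Each $X_{i,t}$ is nonempty, closed and convex, and each $F_t$ is $\mu$-strongly convex.

**Assumption 3 (Regularity).** Each $f_{i,t}$ and $\phi_{i,t}$ is differentiable, and $\nabla F_t$ is $L$-Lipschitz.

These are a subset of the assumptions of [3]. In particular, the sets may be unbounded or have empty interior, and $\eta_t,\omega_t$ may be infinite.

Put $\kappa:=L/\mu$, $q:=1-1/\kappa$ and $z_t^\star:=x_t^\star-\alpha g_t$. Optimality gives $x_t^\star=P_{X_t}[z_t^\star]$. The analysis uses the errors
$$
\varepsilon_t:=\max\big\{\|z_t-z_t^\star\|,\ \|z_t-z_{t-1}^\star\|,\ \zeta_{t-1},\ \alpha\nu_{t-1}\big\}
$$
and the quantity
$$
E_T:=36\kappa^2\big(\tau\|p_0-x_0^\star\|^2+\tau^2S_T\big)+4\alpha^2\big(\tau\|m_0-g_0\|^2+\tau^2W_T\big).
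$$

### B. Preparatory Lemmas

Assumptions 1–3 hold in the three lemmas below.

**Lemma 1.** Step 3 can be completed by the end of round $t+\tau-1$. In each round, each agent sends at most $2d$ numbers to each neighbor and evaluates $\phi$, $\nabla\phi$ and $\nabla f$ once.

*Proof.* See Appendix A.

**Lemma 2.** For every $T\ge1$, $\sum_{t=1}^T\varepsilon_t^2\le E_T$.

*Proof.* See Appendix B.

**Lemma 3.** For every $t\ge1$,
$$
\|u_t-x_t^\star\|\le2\varepsilon_t,\qquad \|c_t\|\le\min\{\gamma_{t-1}^+,2\varepsilon_t\},\qquad \langle g_t,u_t+c_t-x_t^\star\rangle\le\frac{10\varepsilon_t^2}{\alpha}.
$$

*Proof.* See Appendix C.

The last inequality is the key point. The compensated point $u_t+c_t$ has a second-order cost gap, however large $g_t$ is.

### C. Regret Analysis and Linear Rate in the Static Case

**Theorem 1.** Under Assumptions 1–3, Algorithm 1 satisfies, for every $T\ge1$,
$$
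R_T\le\frac{20E_T}{\alpha}+(1-\theta)\sum_{t=1}^T\|g_t\|\gamma_{t-1}^++\theta\|g_T\|\min\{\gamma_{T-1}^+,2\sqrt{E_T}\},\tag{2}
$$
$$
V_T\le\Gamma_T^-+\theta\,\Gamma_T^+,\tag{3}
$$
and $\sum_{t=1}^T\|x_t-x_t^\star\|^2\le16E_T$.

*Proof.* See Appendix D.

Take $\alpha=1/L$, which requires no knowledge of the horizon or of the variations. If $g_t\equiv0$, the choice $\theta=0$, $m_0=0$ gives
$$
R_T\le720L\kappa^2\big(\tau\|p_0-x_0^\star\|^2+\tau^2S_T\big),\qquad V_T\le\Gamma_T^-\le\sum_{t<T}\gamma_t .
$$
This improves both parts of [3, Theorem 1]. For general $g_t$, the choice $\theta=1$ gives
$$
R_T\le21LE_T+\|g_T\|^2/L,\qquad V_T\le\Gamma_T^-+\Gamma_T^+\le2\sum_{t<T}\gamma_t .
$$
Hence $R_T=O(1+S_T+W_T)$ whenever $g_t$ stays bounded. Since
$$
\nu_t\le L\zeta_t+\|\nabla F_{t+1}(x_t^\star)-\nabla F_t(x_t^\star)\|,
$$
the variation of the cost matters only through its global gradient at one point. If only the sets move and $g_t$ is bounded, then $R_T=O(1+S_T)$.

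For a fixed set and a single agent, [5, Theorem 2] gives a regret of order $S_T+(S_T\sum_t\|g_t\|^2)^{1/2}$, up to initial terms. With a tuned $\alpha$, Theorem 1 replaces $\sum_t\|g_t\|^2$ by $W_T$. The latter is at most $4\sum_{t\le T}\|g_t\|^2$ and can be zero when that sum is linear in $T$.

**Remark 1 (Other trackers).** Lemma 3 and Appendix D do not use how $z_t$ is produced. Step 3 can therefore be replaced by any estimator, for instance a consensus-based one. Theorem 1 then holds with $\sum_{t\le T}\varepsilon_t^2$ in place of $E_T$, and (3) is unchanged.

**Corollary 1 (Static case).** If $F_t=F$, $X_t=X$ and $\alpha=1/L$, then $x_t\in X$ for all $t\ge1$ and, for $t>\tau$,
$$
F(x_t)-F(x^\star)\le48L\,q^{2\lceil t/\tau\rceil-4}\|p_0-x^\star\|^2 .
$$

*Proof.* See Appendix E.

### D. Minimax Regret for a Given Violation Budget

Fix the graph, $\mu$, $L$, and budgets $S,G,\bar\gamma>0$ and $W,\Gamma^-,\Gamma^+\ge0$. Consider all instances, of any finite horizon $T$, that satisfy Assumptions 2–3 and
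$$
S_T\le S,\quad W_T\le W,\quad \Gamma_T^\pm\le\Gamma^\pm,\quad \|g_t\|\le G,\quad \gamma_t^\pm\le\bar\gamma .
$$
We allow any algorithm that follows the protocol of Section II. It may use shared randomness, unlimited computation and messages of any size. It is told $T$, the budgets, $x_0^\star$ and $g_0$.

Let $\mathcal R(V)$ be the infimum of the worst-case expected regret over algorithms with $\mathbb E V_T\le V$ on every such instance. Set $\mathcal R(V)=\infty$ if there is no such algorithm.

**Theorem 2.** Let Assumption 1 hold and put $\Phi:=\Delta^2(LS+\sqrt{SW})$. If $V<\Gamma^-$, then $\mathcal R(V)=\infty$. If $V\ge\Gamma^-$, then
$$
\frac{\Phi}{2048}\ \le\ \mathcal R(V)-G\,[\Gamma^-+\Gamma^+-V]^+\ \le\ 12800\,\kappa^2\Phi+G\bar\gamma .
$$
The upper bound is attained by Algorithm 1.

*Proof.* See Appendix F.

There are thus three regimes:

- Below $\Gamma^-$, no regret bound independent of the horizon exists.
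- Between $\Gamma^-$ and $\Gamma^-+\Gamma^+$, the leading term falls by exactly $G$ per unit of violation.
- Above $\Gamma^-+\Gamma^+$, only the quadratic term and the one-round term $G\bar\gamma$ remain. No further violation removes the quadratic term.

**Remark 2 (The factor 2 is optimal).** For $\Gamma^-=\Gamma^+=\Gamma$, the instances of Appendix F have $\sum_t\gamma_t\le\Gamma$. An algorithm guaranteeing $V_T\le c\sum_t\gamma_t$ with $c<2$ therefore has worst-case regret at least $(2-c)G\Gamma$, however small $S$, $W$ and $\bar\gamma$ are.

## IV. Illustrative Examples

The following examples are solved analytically. All local decisions are scalar.

*1) An advancing front.* Robots on a line want their barycenter to advance, but must stay behind a nondecreasing front $b_t$. Take
$$
\phi_{i,t}(x_i)=x_i,\qquad X_{i,t}=(-\infty,b_t],\qquad f_{i,t}(x_i,\sigma)=\tfrac12(x_i-b_t)^2+b_t-\sigma .
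$$
The assumptions of [3] hold, with $x_{i,t}^\star=b_t$, $g_{i,t}=-1$ and $\eta_t=\omega_t=\nu_t=0$.

PAT starts in $X_0$ and chooses $x_t$ as a convex combination of $x_{t-1}$ and a point of $X_{t-1}$. The sets increase, so $x_t\in X_{t-1}$. Any method with this property has $R_T\ge N(b_T-b_0)$.

Let $b_t-b_{t-1}=t^{-\beta}$ with $\beta\in(1/2,1)$. The right-hand side of (1) is then bounded, whereas PAT has $R_T\ge NT^{1-\beta}$. Hence [3, Theorem 1] is false as stated. Algorithm 1 with $\theta=1$ has $R_T=O(1)$ and $V_T\le\sum_{t<T}\gamma_t$.

*2) No algorithm satisfies (1).* Let $a=T^{-1/2}$, $X_{i,t}=[-a,a]$, $\phi_{i,t}=0$ and $f_{i,t}=x_i^2/2-s_t(1+a)x_i$, with independent uniform signs $s_t$. Then $x_{i,t}^\star=s_ta$, $g_{i,t}=-s_t$, $\eta_t=\omega_t=\gamma_t=0$ and $S_T\le4N$.

Since $x_t$ is independent of $s_t$, each agent has expected regret at least $a$ per round. Thus $\mathbb ER_T\ge N\sqrt T$ for every algorithm. So (1) cannot hold with $C$ depending only on the graph and on the convexity and Lipschitz constants, and a term such as $W_T$ is needed.

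*3) Cancelling local variations.* Start from a static problem, add $\rho_t\sigma$ to one local cost, and subtract it from another. For $\rho_t=(-1)^t$, the right-hand side of (1) is linear in $T$. However, $F_t$ is constant, so Corollary 1 gives linear convergence.

## V. Conclusions

A regret bound quadratic in the variations is attainable with moving active constraints, provided the variation of the gradient at the minimizer is counted. Its exact price is a violation equal to the inward plus outward motion of the sets, and a local one-step compensation achieves it. The bounds in Theorem 2 still differ by a factor of order $\kappa^2$ in the quadratic term and by the term $G\bar\gamma$. Also, our choice of $\alpha$ for the rate $\sqrt{SW}$ uses the ratio $S/W$.

## Appendix

We use two standard facts [17]. For a closed convex set $X$, both $P_X$ and $P_X-I$ are nonexpansive. Under Assumptions 2–3, the map $x\mapsto x-\nabla F_t(x)/L$ is $q$-Lipschitz.

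### A. Proof of Lemma 1

Suppose each agent holds a vector of $\mathbb R^d$ before the exchange of round $s$. In round $s+h-k$, each agent of depth $k\ge1$ sends its parent the sum of its own vector and those received from its children. The root knows the average after round $s+h-1$. An agent of depth $k$ forwards the average to its children in round $s+h+k$. Hence everyone knows it after round $s+2h-1$.

By induction, $p:=p_{t-\tau}$ is available at the start of round $t$. Apply the procedure with $s=t$ to obtain $\sigma=\sigma_t(p)$. Apply it again with $s=t+2h$ to obtain $y=\frac1N\sum_j\nabla_2f_{j,t}(p_j,\sigma)$. After round $t+4h-1$, agent $i$ can form
$$
m_{i,t}=\nabla_1f_{i,t}(p_i,\sigma)+\nabla\phi_{i,t}(p_i)\,y
$$
and then $p_{i,t}$. Two procedures start in each round, and each uses a given directed edge at a fixed offset from its start. So a directed edge carries at most two vectors per round. ∎

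### B. Proof of Lemma 2

Put
$$
e_t:=\|p_{t-\tau}-x_t^\star\|,\qquad d_0:=\|p_0-x_0^\star\|,\qquad d_0':=\|m_0-g_0\|.
$$
Let $\bar\zeta_t:=\sum_{s=t-\tau}^{t-1}\zeta_s$ and $\bar\nu_t:=\sum_{s=t-\tau}^{t-1}\nu_s$, where terms with negative index are zero.

The point $x_t^\star$ is a fixed point of the projected gradient step. Hence, for $t\ge1$,
$$
\|p_t-x_t^\star\|\le qe_t,\qquad \|m_t-g_t\|\le Le_t .
$$
For $t>\tau$, this gives $\|z_t-z_{t-\tau}^\star\|\le(q+\alpha L)e_{t-\tau}\le2e_{t-\tau}$. By the triangle inequality,
$$
e_t\le qe_{t-\tau}+\bar\zeta_t,\qquad \varepsilon_t\le2e_{t-\tau}+\bar\zeta_t+\alpha\bar\nu_t\qquad(t>\tau),\tag{4}
$$
$$
e_t\le d_0+\bar\zeta_t,\qquad \varepsilon_t\le d_0+\alpha d_0'+\bar\zeta_t+\alpha\bar\nu_t\qquad(1\le t\le\tau).\tag{5}
$$

Take Euclidean norms of these sequences over $t=1,\dots,T$. The sequence $\bar\zeta$ is a sum of $\tau$ shifts of $\zeta$, so $\|\bar\zeta\|\le\tau\sqrt{S_T}$. Likewise, $\|\bar\nu\|\le\tau\sqrt{W_T}$.

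With $A:=\sqrt\tau d_0+\tau\sqrt{S_T}$, we get $\|e\|\le q\|e\|+A$, that is, $\|e\|\le\kappa A$. Therefore
$$
\|\varepsilon\|\le3\kappa A+\alpha\big(\sqrt\tau d_0'+\tau\sqrt{W_T}\big).
$$
Square this and apply $(a+b)^2\le2a^2+2b^2$ twice. ∎

### C. Proof of Lemma 3

Let $n_t:=u_t-z_t$. We have $x_{t-1}^\star=P_{X_{t-1}}[z_{t-1}^\star]$ and $\alpha g_{t-1}=x_{t-1}^\star-z_{t-1}^\star$. Nonexpansiveness gives $\|u_t-x_{t-1}^\star\|\le\varepsilon_t$ and $\|n_t-\alpha g_{t-1}\|\le\varepsilon_t$. Hence
$$
\|u_t-x_t^\star\|\le2\varepsilon_t,\qquad \|n_t-\alpha g_t\|\le2\varepsilon_t .\tag{6}
$$

Next let $v_t:=P_{X_t}[z_t]$, so that $\|v_t-x_t^\star\|\le\varepsilon_t$. Put $r_i:=\|n_{i,t}\|=\mathrm{dist}(z_{i,t},X_{i,t-1})$ and $r_i':=\mathrm{dist}(z_{i,t},X_{i,t})$. The triangle inequality gives
$$
\|c_{i,t}\|=[r_i-r_i']^+\le\mathrm{dist}(v_{i,t},X_{i,t-1}).
$$
Summing squares over $i$ yields $\|c_t\|\le\mathrm{dist}(v_t,X_{t-1})$. This distance is at most $\gamma_{t-1}^+$, because $v_t\in X_t$. It is also at most $\|v_t-x_{t-1}^\star\|\le2\varepsilon_t$.

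Finally, since $x_{i,t}^\star\in X_{i,t}$,
$$
(r_i')^2\le\|x_{i,t}^\star-z_{i,t}\|^2=r_i^2-2\langle n_{i,t},u_{i,t}-x_{i,t}^\star\rangle+\|u_{i,t}-x_{i,t}^\star\|^2 .
$$
Moreover,
$$
\tfrac12\big(r_i^2-(r_i')^2\big)\le r_i[r_i-r_i']^+=-\langle n_{i,t},c_{i,t}\rangle .
$$
Combining these two inequalities and summing over $i$,
$$
\langle n_t,u_t+c_t-x_t^\star\rangle\le\tfrac12\|u_t-x_t^\star\|^2\le2\varepsilon_t^2 .
$$
By (6), replacing $n_t$ with $\alpha g_t$ adds at most $2\varepsilon_t\cdot4\varepsilon_t$. ∎

### D. Proof of Theorem 1

Set $\varepsilon_0:=0$. Lemma 3 gives $\|x_t-x_t^\star\|\le2\varepsilon_t+2\varepsilon_{t-1}$. By Lemma 2, $\sum_t\|x_t-x_t^\star\|^2\le16E_T$. Smoothness and $L\le1/\alpha$ then give
$$
R_T\le\sum_{t=1}^T\langle g_t,x_t-x_t^\star\rangle+\frac{8E_T}{\alpha}.
$$
Since $x_t=(u_t+c_t)-c_t+\theta c_{t-1}$ and $c_0=0$, summation by parts yields
$$
\begin{aligned}
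\sum_{t=1}^T\langle g_t,x_t-x_t^\star\rangle={}&\sum_{t=1}^T\langle g_t,u_t+c_t-x_t^\star\rangle+\theta\sum_{t=1}^{T-1}\langle g_{t+1}-g_t,c_t\rangle\\
&-(1-\theta)\sum_{t=1}^T\langle g_t,c_t\rangle-\theta\langle g_T,c_T\rangle .
\end{aligned}
$$
By Lemmas 2 and 3, the first sum on the right is at most $10E_T/\alpha$. The second term is at most $\sum_{t<T}2\varepsilon_{t+1}\varepsilon_t/\alpha\le2E_T/\alpha$. Bounding $\|c_t\|$ by Lemma 3 in the last two terms proves (2).

For (3), recall that $u_t\in X_{t-1}$. Therefore
$$
\mathrm{dist}(x_t,X_t)\le\gamma_{t-1}^-+\theta\|c_{t-1}\| .
$$
Sum over $t$, using $c_0=0$ and $\|c_t\|\le\gamma_{t-1}^+$. ∎

### E. Proof of Corollary 1

Here $c_t=0$, so $x_t=u_t\in X$. Smoothness and Lemma 3 give $F(x_t)-F(x^\star)\le12L\varepsilon_t^2$. For $t>\tau$, (4) and (5) give $\varepsilon_t\le2q^{\lceil t/\tau\rceil-2}d_0$. ∎

### F. Proof of Theorem 2

*Upper bound.* Take $p_0=x_0^\star$, $m_0=g_0$ and
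$$
\alpha=\min\{1/L,\ \kappa\sqrt{S/W}\},\qquad \theta=\min\{1,\ (V-\Gamma^-)/\Gamma^+\},
$$
with $\alpha=1/L$ if $W=0$ and $\theta=1$ if $\Gamma^+=0$. Then (3) gives $V_T\le V$. Since $\tau\le4\Delta$,
$$
20E_T/\alpha\le\tau^2\big(720\kappa^2LS+800\kappa\sqrt{SW}\big)\le12800\kappa^2\Phi .
$$
The other two terms of (2) are at most $G[\Gamma^-+\Gamma^+-V]^+$ and $G\bar\gamma$.

*Lower bound.* Rescaling the costs, we may assume $L=1$. Let $K:=\lceil\Delta/2\rceil$ and $T:=BK$, with $B$ a large integer. We draw a random instance with identity Hessian, made of two independent parts on separate coordinates. Its regret is the sum $R'+R''$ of the regrets of the parts. Both parts also satisfy the assumptions of [3].

*Part 1: a distant signal.* Take two agents at distance $\Delta$. Every agent is at distance at least $K$ from one of them. So one of the two, call it $o$, is at distance at least $K$ from a set $I$ of at least $N/2$ agents.

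For $0\le j\le K+1$, define
$$
\ell_j:=\frac{\min\{j,K+1-j\}}{K+1},\qquad \chi_j:=\min\{1,8\ell_j\},\qquad \psi_j:=\min\{1,[8\ell_j-1]^+\}.
$$
These sequences have three properties.

- If $\psi_j>0$, then $\chi_j=1$.
- We have $\chi_j=\psi_j=1$ for $K-2\lfloor K/4\rfloor\ge K/2$ indices in $\{1,\dots,K\}$.
- Both $\chi$ and $\psi$ vanish at $j=0$ and $j=K+1$, have increments at most $8/K$, and have total variation at most $2$. So their squared increments sum to at most $16/K$.

Set $a^2:=SK/(64NB)$ and $H^2:=WK/(64NB)$, and draw independent uniform signs $s_1,\dots,s_B$. Put $\rho_0:=0$ and
$$
\rho_t:=s_k(a\chi_j+H\psi_j)\qquad\text{for }t=(k-1)K+j,\quad1\le j\le K .
$$
Each agent has a coordinate $w_i\in[-a,a]$ with cost $w_i^2/2$. Let $\phi_i=w_i$ for $i\in I$ and $\phi_i=0$ otherwise. Agent $o$ has the extra cost $-N\rho_t\sigma$. This part of $F_t$ is thus $\sum_iw_i^2/2-\rho_t\sum_{i\in I}w_i$.

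For $i\in I$, the optimal $w_i$ is $s_ka\chi_j$ and the gradient there is $-s_kH\psi_j$. For $i\notin I$, both are zero. Using $(x+y)^2\le2x^2+2y^2$ at the junctions of the blocks, this part contributes at most $32NBa^2/K=S/2$ to $S_T$. Likewise, it contributes at most $W/2$ to $W_T$. Its sets are fixed, and its optimal gradient has norm at most $\sqrt NH$, which tends to zero as $B\to\infty$.

The decision of an agent $i\in I$ in round $t$ depends on the data of $o$ only up to round $t-K$. During block $k$, it is therefore independent of $s_k$. The expected regret of this coordinate in round $(k-1)K+j$ is then at least $a^2\chi_j^2/2+aH\chi_j\psi_j$. The coordinates outside $I$ have nonnegative regret. Hence, for every algorithm,
$$
\mathbb ER'\ge\frac{NBK}{4}\Big(\frac{a^2}2+aH\Big)=\frac{K^2}{256}\Big(\frac S2+\sqrt{SW}\Big)\ge\frac{\Phi}{2048}.\tag{7}
$$
If $V\ge\Gamma^-+\Gamma^+$, this part alone proves the claim.

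*Part 2: rare moves of the constraints.* Fix $\lambda>G$ and $G_1\in(0,G/2)$, and let $G_2:=G-2G_1$. Choose $\pi\in(0,1)$ so small that
$$
\lambda(1-\pi)\ge G,\qquad \lambda\pi\le G_1 .
$$
Choose an integer $M$ so large that $a_1:=\Gamma^-/M$ and $a_2:=\Gamma^+/M$ satisfy $a_1,a_2\le\bar\gamma$ and $M(a_1^2+a_2^2)\le S/2$.

Let $J_0:=0$, and call round $t$ *open* if $J_{t-1}<M$. In an open round, $J_t=J_{t-1}+1$ with probability $\pi$, independently of the past. In all other cases $J_t=J_{t-1}$.

Give agent 1 two more coordinates $\xi_1,\xi_2$, which do not enter the aggregate. In terms of
$$
y:=(\xi_1-a_1J_t,\ \xi_2+a_2J_t),
$$
their constraint is $y\ge0$ and their cost is $C_t:=\frac12\|y\|^2+G_1y_1+G_2y_2$.

The minimizer is $y=0$, with constant gradient $(G_1,G_2)$. Each jump of $J_t$ gives $\gamma_{t-1}^-=a_1$ and $\gamma_{t-1}^+=a_2$. Once $B$ is so large that $\sqrt NH\le G_1$, every realization of the combined instance respects all the budgets. Also, $R''=\sum_tC_t$.

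Let $D_t:=\mathrm{dist}(x_t,X_t)\ge\|[-y]^+\|$. In every round, $C_t\ge-GD_t$, so $C_t+\lambda D_t\ge0$.

In an open round, condition on the past and on $x_t$, and put $b:=(\xi_1-a_1J_{t-1},\ \xi_2+a_2J_{t-1})$. Without a jump, $D_t\ge\|[-b]^+\|$. With a jump, $D_t\ge a_1-[b_1]^+$. The conditional expectation of $C_t+\lambda D_t$ is therefore at least
$$
G_1(b_1-\pi a_1)+G_2(b_2+\pi a_2)+\lambda(1-\pi)\|[-b]^+\|+\lambda\pi\big(a_1-[b_1]^+\big).
$$
We have $G_1b_1+G_2b_2\ge G_1[b_1]^+-G\|[-b]^+\|$. By the choice of $\pi$, the displayed quantity is at least $\pi\big((\lambda-G_1)a_1+G_2a_2\big)$.

Since $\pi\sum_t\Pr(t\text{ is open})=\mathbb EJ_T$, summing over $t$ gives
$$
\mathbb E[R''+\lambda V_T]\ge\frac{\mathbb EJ_T}{M}\big((\lambda-G_1)\Gamma^-+G_2\Gamma^+\big).\tag{8}
$$

Add (7) and (8), and use $\mathbb EV_T\le V$. The worst-case regret is at least the average over our random instance. Let $B\to\infty$, so that $\mathbb EJ_T\to M$, and then let $G_1\to0$. We obtain
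$$
\mathcal R(V)\ge\frac{\Phi}{2048}+\lambda(\Gamma^--V)+G\Gamma^+\qquad\text{for every }\lambda>G .
$$
If $V<\Gamma^-$, let $\lambda\to\infty$. If $\Gamma^-\le V<\Gamma^-+\Gamma^+$, let $\lambda\to G$. ∎

## References

[1] X. Li, L. Xie, and Y. Hong, "Distributed aggregative optimization over multi-agent networks," *IEEE Trans. Autom. Control*, 2022.

[2] X. Li, X. Yi, and L. Xie, "Distributed online convex optimization with an aggregative variable," *IEEE Trans. Control Netw. Syst.*, 2022.

[3] G. Carnevale, A. Camisa, and G. Notarstefano, "Distributed online aggregative optimization for dynamic multi-robot coordination," arXiv:2104.09847.

[4] A. Mokhtari, S. Shahrampour, A. Jadbabaie, and A. Ribeiro, "Online optimization in dynamic environments: Improved regret rates for strongly convex problems," *IEEE CDC*, 2016.

[5] L. Zhang, T. Yang, J. Yi, R. Jin, and Z.-H. Zhou, "Improved dynamic regret for non-degenerate functions," *NeurIPS*, 2017.

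[6] P. Zhao and L. Zhang, "Improved analysis for dynamic regret of strongly convex and smooth functions," *L4DC*, 2021.

[7] C.-K. Chiang et al., "Online optimization with gradual variations," *COLT*, 2012.

[8] Y. Zhang, R. J. Ravier, V. Tarokh, and M. M. Zavlanos, "Distributed online convex optimization with improved dynamic regret," arXiv:1911.05127.

[9] M. Mahdavi, R. Jin, and T. Yang, "Trading regret for efficiency: Online convex optimization with long term constraints," *J. Mach. Learn. Res.*, 2012.

[10] R. Vaze, "On dynamic regret and constraint violations in constrained online convex optimization," *WiOpt*, 2022.

[11] B. Hamoud, I. Usmanova, and K. Y. Levy, "Safety in the face of adversity: Achieving zero constraint violation in online learning with slowly changing constraints," arXiv:2505.00398.

[12] D. Sarkar and A. Chakrabartty, "Nested convex-body chasing for online optimization with evolving feasible sets," arXiv:2608.29074.

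[13] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Inf. Theory*, 2002.

[14] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.

[15] S. M. Robinson, "Normal maps induced by linear transformations," *Math. Oper. Res.*, 1992.

[16] I. Daubechies and R. DeVore, "Approximating a bandlimited function using very coarsely quantized data: A family of stable sigma-delta modulators of arbitrary order," *Ann. of Math.*, 2003.

[17] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
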